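# How many digits of spline-backfitted pseudo-data come from a genuine sample?

Claude

*Autonomous unpublished manuscript*

**Short Running Title.** Strong approximation of pseudo-data

Spline backfitting reduces an additive regression to a univariate one by subtracting a piecewise constant least squares fit of the other components. The resulting pseudo-data are dependent and obey exact linear constraints. We determine how closely they can nevertheless be matched by a genuine sample. We assume a fixed number of Lipschitz components and a positive Lipschitz design density. The errors are independent of the covariates, with a smooth density and eight moments, and the number $N$ of bins per covariate satisfies $n^{1/4}\ll N\ll n^{1/2}$. Let $f_*$ be the smallest value of the marginal densities of the nuisance covariates. With probability tending to one, all $n$ pseudo-responses can be matched within $\exp\{-a(n/N)\log N\}$ by a univariate regression sample if $a<f_*$. This is impossible if $a>f_*$. The regression function of the matching sample is the true component plus an independent Gaussian process of order $n^{-1/2}$. After adding a tiny independent noise, the pseudo-data are contiguous to the oracle data when the noise level is above the threshold, and asymptotically singular to them when it is below. Neither end of the range for $N$ can be relaxed.

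*Keywords:* additive model; contiguity; local limit theorem; number partitioning; oracle efficiency; strong approximation

## 1. Introduction

Two-step estimation is a standard way of bringing univariate smoothing theory to the additive model

$$Y=\sum_{\alpha=1}^d m_\alpha(X_\alpha)+\varepsilon,\qquad \mathbf X=(X_1,\dots,X_d)\in[0,1]^d. \tag{1.1}$$

Here $d\ge2$ is fixed, $\int_0^1m_\alpha=0$ for $\alpha\ge2$, and the intercept is absorbed in $m_1$. Given an i.i.d. sample, an oracle who knew $m_2,\dots,m_d$ would work with the pairs $(X_{i1},m_1(X_{i1})+\varepsilon_i)$. The statistician subtracts pilot estimates instead, and obtains pseudo-data $(X_{i1},\hat Y_i)$.

Linton (1997) showed that kernel smoothing of pseudo-data can be as efficient as the oracle smoother, and Horowitz and Mammen (2004) obtained such a result with a series pilot. Wang and Yang (2009) used a piecewise constant spline with about $n^{2/5}\log n$ knots. They proved oracle efficiency for the Nadaraya–Watson and local linear smoothers, pointwise in general and uniformly for normal errors. Horowitz, Klemelä and Mammen (2006) treated several further linear smoothers. Gregory, Mammen and Wahl (2021) covered smoothers that are Lipschitz in the responses for the maximum norm and are insensitive to presmoothing. All of these results compare the *outputs* of a smoother.

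At the level of experiments, Jirak, Meister and Rohde (2026) proved Le Cam equivalence of (1.1) to a white noise model, for normal errors and a known design density. Their model splits into univariate experiments when the covariates are pairwise independent. That theory constructs suitable randomizations, and does not describe the law of backfitted data.

Wang and Yang describe their pilot as breaking the additive problem into univariate regression problems, and they plot the pseudo-data as one would plot a sample. We take this description literally. *Is there a genuine univariate regression sample that agrees with the pseudo-data, and to how many digits?*

There are two reasons for doubt. The pseudo-responses differ from the oracle responses by the error of the pilot, which is only polynomially small. Moreover, the constant spline makes the residuals sum to exactly zero over every bin of every covariate. The law of the pseudo-data is therefore singular with respect to Lebesgue measure.

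We show that a matching sample exists nonetheless. Under assumptions (A1)–(A4) below, the best possible accuracy of the match is

$$\exp\big[-\{f_*+o(1)\}(n/N)\log N\big],\qquad f_*=\min_{2\le\alpha\le d}\ \min_{0\le x\le1}f_\alpha(x),$$

where $f_\alpha$ is the density of $X_\alpha$. For $N\sim n^{2/5}\log n$ this is $\exp[-\{2f_*/5+o(1)\}n^{3/5}]$. The exponent is the entropy of the emptiest nuisance bin. Someone who sees only $(X_{i1},\hat Y_i)$ does not know which observations share that bin. Down to this accuracy, a genuine sample contains equally good candidate subsets by chance.

The result concerns the ordinary least squares pilot, with no sample splitting. It yields a transfer principle for arbitrary measurable second-stage procedures, with no linearity or continuity requirement. The price is a narrower model than that of Wang and Yang. Our errors are homoscedastic and have a smooth density, and our design density is Lipschitz.

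Several ideas come from elsewhere.

- The threshold is a relative of the phase transition in random number partitioning, proved for two parts by Borgs, Chayes and Pittel (2001). Bauke, Mertens and Engel (2003) studied several parts by methods of statistical physics. Moment methods for such problems go back to Karmarkar, Karp, Lueker and Odlyzko (1986). Here there are $d-1$ dependent partitions, each with a growing number of unequal parts.
- We express the density of an estimator through that of its estimating function, as in Skovgaard (1990), and bound it by exponential tilting, as in Daniels (1954).
- That about $\sqrt n$ fitted parameters begin to distort residuals is known from their empirical process (Mammen, 1996).
- The operator behind our Gaussian process also appears in the risk bounds of Wahl (2014).

Section 2 states the results. Section 3 reduces the first two theorems to three propositions, and Section 4 concludes. The remaining proofs are in the Appendix.

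## 2. The pseudo-data and the matching sample

Divide $[0,1]$ into $N=N_n$ bins of equal length. A *step function* is a function that is constant on each bin. Let $\hat m_1,\dots,\hat m_d$ minimize $\sum_i\{Y_i-\sum_\alpha s_\alpha(X_{i\alpha})\}^2$ over step functions with $\int s_\alpha=0$ for $\alpha\ge2$, and put

$$\hat Y_i=Y_i-\sum_{\alpha=2}^d\hat m_\alpha(X_{i\alpha}).\tag{2.1}$$

The pseudo-responses of Wang and Yang are exactly $\hat Y_i-n^{-1}\sum_j\hat Y_j$. Our approximations apply to them after the matching sample is centered in the same way.

We make the following assumptions.

- **(A1)** The functions $m_1,\dots,m_d$ are Lipschitz.
- **(A2)** The error is independent of $\mathbf X$, with mean $0$, variance $\sigma^2$ and $E\varepsilon^8<\infty$. Its density is $g=e^\ell$, where $\ell\in C^5(\mathbb R)$ has bounded derivatives of orders 2 to 5.
- **(A3)** The density $f$ of $\mathbf X$ is Lipschitz and positive on $[0,1]^d$.
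- **(A4)** $N/n^{1/4}\to\infty$ and $N/n^{1/2}\to0$.

Assumption (A2) covers normal and logistic errors, and Student errors with more than eight degrees of freedom. Throughout,

$$L=(n/N)\log N,\qquad U=X_1,\qquad W=(X_2,\dots,X_d).$$

Let $\mathcal H$ consist of the functions $v(w)=\sum_{\alpha\ge2}v_\alpha(w_\alpha)$ with $v_\alpha\in L^2[0,1]$ and $\int v_\alpha=0$. Define

$$\bar v(u)=E\{v(W)\mid U=u\},\qquad \tilde v(u,w)=v(w)-\bar v(u),\qquad \langle v,v'\rangle=E\,\tilde v(\mathbf X)\tilde v'(\mathbf X).$$

By (A3), $\langle v,v\rangle$ lies between two positive multiples of $\int v^2$, so $\mathcal H$ is a Hilbert space. Let $R_u\in\mathcal H$ represent the functional $v\mapsto\bar v(u)$. Let $G$ be the centered Gaussian process with

$$E\,G(u)G(u')=\sigma^2\langle R_u,R_{u'}\rangle.\tag{2.2}$$

Since $u\mapsto R_u$ is Lipschitz, $G$ may be taken to have continuous paths. A *matching sample* is one of the form

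$$Y_i^*=m_1(U_i)+n^{-1/2}G(U_i)+\varepsilon_i^*,\qquad i=1,\dots,n,\tag{2.3}$$

where $G$, $(U_i)$ and $(\varepsilon_i^*)$ are independent and the $\varepsilon_i^*$ are i.i.d. with density $g$. Given $G$, this is an ordinary univariate regression sample.

**Theorem 1** *Assume (A1)–(A4).*

*(i) If $a<f_*$, then on an enlarged probability space there is a matching sample, with the observed $U_i$, such that*
$$P\Big(\max_{i\le n}|\hat Y_i-Y_i^*|\le e^{-aL}\Big)\to1.$$

*(ii) If $a>f_*$, this probability tends to $0$ for every matching sample. The same holds for every $Y_i^*=\mu_i+\varepsilon_i^*$ in which the $\varepsilon_i^*$ are i.i.d. with density $g$ and independent of $(\mu_i,U_i)_{i\le n}$.*

For the statistical consequences, let $\hat P_n$ be the law of $(U_i,\hat Y_i+\delta_n\zeta_i)_{i\le n}$, where the $\zeta_i$ are i.i.d. standard normal and independent of the data. Let $P_{n,h}$ be the law of $(U_i,m_1(U_i)+n^{-1/2}h(U_i)+\varepsilon_i)_{i\le n}$. Thus $P_{n,0}$ is the law of the oracle sample. Total variation distance is denoted by $d_{TV}$.

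**Theorem 2** *Assume (A1)–(A4).*

*(i) Let $e^{-aL}\le\delta_n=o(n^{-1/2})$ for some $a<f_*$. Then $d_{TV}(\hat P_n,EP_{n,G})\to0$, and $\hat P_n$ and $P_{n,0}$ are mutually contiguous. For all Borel sets $B_n$,*
$$\liminf_n\hat P_n(B_n)\ \ge\inf_{h\text{ polynomial}}\ \liminf_nP_{n,h}(B_n).\tag{2.4}$$

*(ii) If $0\le\delta_n\le e^{-aL}$ for some $a>f_*$, then $d_{TV}(\hat P_n,P_{n,0})\to1$.*

**Theorem 3** *Let $\mathbf X$ be uniform and $\varepsilon$ normal and independent of $\mathbf X$. Suppose that $N\to\infty$ and $N\log N=o(n)$, but (A4) fails. Then there are linear functions $m_\alpha$ for which no matching sample satisfies $P(\max_i|\hat Y_i-Y_i^*|\le1/n)\to1$.*

**Remark 1.** Take $\delta_n=n^{-10}$, say. By contiguity, whatever holds with probability tending to one for the oracle sample also holds for the perturbed pseudo-data. This includes rates of convergence in probability, consistency of model selection and asymptotic optimality of data-driven bandwidths. By (2.4) and the portmanteau theorem, a statistic that has the same limit law under $P_{n,h}$ for every polynomial $h$ has that limit under $\hat P_n$. These statements concern procedures that see only the pairs $(U_i,\hat Y_i+\delta_n\zeta_i)$.

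**Remark 2.** The process $G$ cannot in general be dropped. Let $\rho_k$ be the nonzero canonical correlations between functions of $U$ and additive functions of $W$, and let $u_k(U)$ be the standardized canonical variates. Diagonalizing (2.2) shows that $G-\int Gf_1$ is distributed as $\sigma\sum_k\rho_k(1-\rho_k^2)^{-1/2}\xi_ku_k$, with i.i.d. standard normal $\xi_k$. By Theorem 1, the limit law of $n^{-1/2}\sum_iu_k(U_i)\{\hat Y_i-m_1(U_i)\}$ therefore has variance $\sigma^2/(1-\rho_k^2)$, against $\sigma^2$ for the oracle.

## 3. Decomposition

We identify functions with their vectors of values at the data. The symbols $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote the Euclidean, Frobenius and Lebesgue norms. Positive constants $c,C$ depend only on the model and may change from line to line.

The additive step functions in $\mathcal H$ form a space $V$ of dimension $D=(d-1)(N-1)$. Let $z=(z_1,\dots,z_D)^T$ be an orthonormal basis of $V$, and write $v_t=t^Tz$. Let $Z$, $\bar Z$ and $\tilde Z$ have rows $z(W_i)^T$, $\bar z(U_i)^T$ and $\tilde z(\mathbf X_i)^T$.

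Let $\Pi$ be the $n\times n$ matrix that averages within the bins of $U$, and put $Q=I-\Pi$ and $A=Z^TQZ$. Let $b_\alpha$ be $m_\alpha$ minus its Lebesgue average on each bin, and let $b=\sum_{\alpha\ge2}b_\alpha$. When $A$ is invertible,

$$\hat Y=m_1+\varepsilon+b-Z\hat\theta,\qquad \hat\theta=A^{-1}Z^TQ(\varepsilon+b+b_1).\tag{3.1}$$

Let $\Omega_n$ be the event, determined by the design, on which

- $I/2\le A/n\le2I$ and $\det(A/n)\le1+\vartheta_n$;
- every bin count of every covariate is within a factor $1\pm\vartheta_n$ of its expectation.

By Lemma A.1, $P(\Omega_n)\to1$ if $\vartheta_n\to0$ slowly enough.

To obtain a density, we perturb the normal equations. Let $\eta$ be independent of the data, with the $N(0,\tau^2I_D)$ density $K_\tau$, where $0<\tau\le1$. Set

$$\theta=\hat\theta+A^{-1}\eta,\qquad r=\varepsilon+b-Z\theta,\qquad y=Q(r+b_1),\qquad e=r+\bar Z\theta.\tag{3.2}$$

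The vectors $y$ and $e$ are functions of $\mathbf U=(U_i)$, $r$ and $\theta$ only. Given the design, the map $(\varepsilon,\eta)\mapsto(r,\theta)$ has the inverse $\varepsilon=r+Z\theta-b$, $\eta=-Z^Ty$, whose Jacobian is $\det A$. Hence, given $\mathbf U$, the sub-density of $(r,\theta)$ on $\Omega_n$ is $p[K_\tau]$, where

$$p[K](r,\theta)=E\Big[1_{\Omega_n}\det A\ \prod_ig\{r_i+v_\theta(W_i)-b(W_i)\}\ K(Z^Ty)\ \Big|\ \mathbf U\Big].\tag{3.3}$$

The expectation is over $(W_i)$, with $(r,\theta)$ fixed. The map $K\mapsto p[K]$ is linear, and the same change of variables gives $\int|p[K]|\le\|K\|_1$. Our target is the density

$$q(r,\theta)=\Big(\frac n{2\pi\sigma^2}\Big)^{D/2}\exp\Big(-\frac{n|\theta|^2}{2\sigma^2}\Big)\prod_ig(e_i).\tag{3.4}$$

We split the approximation into a coarse part, which is a local limit theorem in dimension $D$, and a fine part, which is combinatorial.

**Proposition 1** *Under (A1)–(A4), there is $c_0>0$ such that $E\int|p[K_{\tau_0}]-q|\to0$ for $\tau_0=\exp(-c_0n/N)$.*

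**Proposition 2** *Under (A1)–(A4), $E\int|p[K_\tau]-p[K_{\tau_0}]|\to0$ for $\tau=e^{-aL}$ with $0<a<f_*$.*

**Proposition 3** *Assume (A1)–(A4) and let $a>f_*$. There are Borel sets $B_n$ with $\sup_{\mathbf u,\mu}P\{(\mathbf u,\mu+\varepsilon)\in B_n\}\to0$ and the following property. With probability tending to one, $B_n$ contains every $(\mathbf U,x)$ such that $\max_i|x_i-\hat Y_i|\le ne^{-aL}$.*

Theorems 1(ii) and 2(ii) are immediate from Proposition 3. For the other parts, note that $g$ has finite Fisher information. The Hellinger bound for product measures then gives, for $\mu,\mu'\in\mathbb R^n$,

$$d_{TV}(\mu+\varepsilon,\mu'+\varepsilon)\le C|\mu-\mu'|.\tag{3.5}$$

PROOF OF THEOREM 1(i). We may assume $a>0$. Take $\tau=e^{-aL}$. Under $q$, we have $r_i=e_i+n^{-1/2}G_n(U_i)$, where the $e_i$ are i.i.d. with density $g$ and $G_n=-\sqrt n\,\bar v_\theta$ is independent of $(e,\mathbf U)$.

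Using one isonormal process $\xi$ on $\mathcal H$, we can realize $G(u)=\sigma\xi(R_u)$ and $G_n(u)=\sigma\xi(\pi_nR_u)$, where $\pi_n$ projects onto $V$. Since $\pi_n$ tends strongly to the identity, $E\{G_n(u)-G(u)\}^2\to0$ boundedly.

By (3.5) and Propositions 1 and 2, the laws of $(\mathbf U,m_1+r)$ and $(\mathbf U,Y^*)$ are at total variation distance $o(1)$. Couple them maximally given $\mathbf U$. Finally, the largest coordinate of $\hat Y-m_1-r=ZA^{-1}\eta$ is $O_p(N\tau/n)=o_p(\tau)$ in absolute value, by (A.1) below. □

PROOF OF THEOREM 2(i). Apply Theorem 1(i) with $a'\in(a,f_*)$. After $\delta_n\zeta$ is added to both samples, their laws are at distance at most $o(1)+\sqrt ne^{-a'L}/\delta_n\to0$. By (3.5), removing $\delta_n\zeta$ from the matching sample costs $O(\sqrt n\delta_n)$. This proves the first assertion.

For continuous $h$, the laws $P_{n,h}$ and $P_{n,0}$ are mutually contiguous by local asymptotic normality (van der Vaart, 1998, Theorem 7.2 and Example 6.5). If $P_{n,0}(B_n)\to0$, then $EP_{n,G}(B_n)\to0$ by dominated convergence. Conversely, suppose $EP_{n,G}(B_n)\to0$. Every subsequence has a further subsequence along which $P_{n,h}(B_n)\to0$ for some continuous $h$. Hence $P_{n,0}(B_n)\to0$.

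Lastly, (3.5) gives $d_{TV}(P_{n,h},P_{n,h'})\le C\|h-h'\|_\infty$. So (2.4) follows from the Weierstrass theorem and Fatou's lemma. □

## 4. Conclusions

Under (A1)–(A4), constant spline backfitting produces a univariate regression sample to about $f_*(n/N)\log_{10}N$ decimal places, and to no more. Above this scale, the only asymptotically visible trace of the first stage is the process $n^{-1/2}G$. We have not treated the critical case $a=f_*$, heteroscedastic errors or growing $d$. The test in Proposition 3 searches over exponentially many subsets, and we make no claim about efficient tests.

## Appendix

Write $E_i$ for integration in $w$ against $f(w\mid U_i)$, with everything else, including $\theta$, held fixed. Put $v=v_\theta$, $\Lambda_i=1+|\varepsilon_i|$ and $\kappa=(N/n)^{1/2}+1/N$. By (A4),

$$n\kappa^4\to0,\qquad N\kappa^2\to0,\qquad N=o(n/N),\qquad N\log n+n/N=o(L).$$

Since $\|v_t\|_2\asymp|t|$ and $f$ is Lipschitz,

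$$|z|^2\le CN,\quad|\bar z|\le C,\quad|\bar z(u)-\bar z(u')|\le C|u-u'|,\quad|E_i\tilde z\phi|^2\le CE_i\phi^2\tag{A.1}$$

for every function $\phi$. Each $b_\alpha$ is $O(1/N)$ and integrates to zero on each bin. Hence, if $\phi$ is constant on products of bins,

$$|E_i\phi b|\le CN^{-2}E_i|\phi|.\tag{A.2}$$

By (A2), $|\ell'(x)|\le C(1+|x|)$. Integration by parts gives $E\varepsilon\ell'(\varepsilon)=-1$ and $\int g^{(k)}=0$ for $k=1,2,3$. Integrating $g(x+s)\ge g(x)\exp\{\ell'(x)s-Cs^2\}$ over $s$ gives $g\le C\exp(-c\ell'^2)$. Thus $g$ is bounded and, because $\int g^{1/2}<\infty$, the variable $|\ell'(\varepsilon)|$ has all exponential moments.

### A.1 Coarse scales

In this subsection we prove Proposition 1. Define

$$\varphi_i(w)=\ell\{e_i+\tilde v(U_i,w)-b(w)\}-\ell(e_i)+y_i\tilde v(U_i,w)/\sigma^2,\qquad M_i=E_ie^{\varphi_i}.$$

Let $\nu_i$ be the law with density $M_i^{-1}e^{\varphi_i(w)}f(w\mid U_i)$, and let $\chi_i$ be the characteristic function of $y_iz(W)$ under $\nu_i$.

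In (3.3), bound $1_{\Omega_n}\det A$ by $(1+\vartheta_n)n^D$ and change the law of each $W_i$ to $\nu_i$. With $S=Z^Ty$ and $\lambda=\theta/\sigma^2$, this gives

$$p[K_{\tau_0}]\le(1+\vartheta_n)n^D\,e^{y^T\bar Z\lambda}\prod_i\{g(e_i)M_i\}\ E_\nu\{K_{\tau_0}(S)e^{-\lambda^TS}\}.$$

Now $K_\tau(s)e^{-\lambda^Ts}=K_\tau(s+\tau^2\lambda)e^{\tau^2|\lambda|^2/2}$. Fourier inversion therefore yields $p[K_{\tau_0}]\le\Xi q$, where

$$\Xi=(1+\vartheta_n)\exp\Big\{\frac{\tau_0^2|\lambda|^2}2+y^T\bar Z\lambda+\sum_i\log M_i+\frac{n|\theta|^2}{2\sigma^2}\Big\}\Big(\frac{n\sigma^2}{2\pi}\Big)^{D/2}\int\prod_i|\chi_i(t)|\,e^{-\tau_0^2|t|^2/2}dt.$$

The quantity $\Xi$ is a function of $(\mathbf U,r,\theta)$. Evaluated at the actual variables (3.2), it is at most $1+o_p(1)$, by Lemmas A.1, A.4 and A.7. So for every $x>0$,

$$E\int(p[K_{\tau_0}]-q)_+\le x+P(\Omega_n,\ \Xi>1+x)=x+o(1).$$

Since $E\int p[K_{\tau_0}]=P(\Omega_n)\to1$ and $\int q=1$, the proposition follows. □

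### A.2 Fine scales

In this subsection we prove Proposition 2. By Lemma A.1, we may restrict both densities to $|\theta|^2\le1/N$. Put $T=\tau_0^{-1/2}$, and note that $\tau\le\tau_0$ for large $n$.

*Removing low frequencies.* Take an even Schwartz function $\Phi$ whose Fourier transform has values in $[0,1]$ and equals 1 on $[-1,1]$. Let $\Phi_T(s)=\prod_{j\le D}T\Phi(Ts_j)$, and write

$$K_\tau-K_{\tau_0}=(K_\tau-K_{\tau_0})*\Phi_T+H.$$

Both $K_\tau*\Phi_T$ and $K_{\tau_0}*\Phi_T$ are within $DC^D\tau_0T=o(1)$ of $\Phi_T$ in $L^1$. The first term is therefore negligible. The Fourier transform of $H$ is bounded in modulus by $e^{-\tau^2|t|^2/2}1\{|t|\ge T\}$. It suffices to show that $\int|p[H]|\,dr\to0$, uniformly in $\mathbf U$ and in $|\theta|^2\le1/N$.

*A second moment.* Let $(W_i')$ be a conditionally independent copy of $(W_i)$ given $\mathbf U$, and use primes for the associated objects. Put $\Delta_i=v_\theta(W_i)-b(W_i)$. On $\Omega_n$ we have $\max_i|\Delta_i|\le C$ and $\sum_i\Delta_i^2\le Cn/N$.

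Let $g_i(x)=g(x+\Delta_i)g(x+\Delta_i')/g(x)$. The exponential moments of $\ell'(\varepsilon)$ give $\int g_i\le1+C(\Delta_i^2+\Delta_i'^2)$ and $\int|g_i''|\le C$. Hence the Fourier transforms satisfy

$$\prod_i|\hat g_i(s_i)|\le e^{Cn/N}\prod_i\psi(s_i),\qquad\psi(s)=\min(1,C/s^2).$$

By the Cauchy–Schwarz inequality, $(\int|p[H]|\,dr)^2\le\int p[H]^2/\prod_ig(r_i)\,dr$. After Fourier inversion of both copies of $H$, this is at most

$$e^{o(L)}E\Big[1_{\Omega_n\cap\Omega_n'}\iint_{|t|\ge T}\prod_i\psi\big(\{Q(Zt+Z't')\}_i\big)\,e^{-\tau^2(|t|^2+|t'|^2)/2}\,dt\,dt'\ \Big|\ \mathbf U\Big].$$

Let $D'=N+2D$. Let $\mathbf M$ be the $n\times D'$ zero-one matrix whose columns indicate the $N$ bins of $U$ and bins $2,\dots,N$ of each coordinate of $(W,W')$. Each row has fewer than $2d$ ones.

We have $Q(Zt+Z't')=\mathbf Mx$ with $x=(x_0,x_1)$. Here $x_1\in\mathbb R^{2D}$ lists the values of the components of $v_t$ and $v_{t'}$ minus their values on the first bin, and $x_0\in\mathbb R^N$ is a linear function of $x_1$. For large $n$,

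$$|(t,t')|\le|x_1|\le|x|\le CN|(t,t')|.$$

Since $\log\psi$ is Lipschitz, we may average $x_0$ over a cube of side $1/n$ at the cost of a constant factor. Then we enlarge the domain of integration. As $n^N=e^{o(L)}$, we obtain

$$\Big(\int|p[H]|\,dr\Big)^2\le e^{o(L)}E(1_{\Omega_n\cap\Omega_n'}J\mid\mathbf U),\qquad J=\int_{|x|\ge T}\prod_i\psi\{(\mathbf Mx)_i\}\,e^{-\tau^2|x|^2/(2n^2)}dx,\tag{A.3}$$

where $x$ now ranges over $\mathbb R^{D'}$.

*Bounding $J$.* Suppose $\mathbf M$ has nullity $k\ge0$. Choose a nonsingular square submatrix of order $D'-k$. Its determinant is a nonzero integer. Integrate over its columns using the factors $\psi$ from its rows, and over the other $k$ coordinates using the Gaussian factor. This gives

$$J\le C^{D'}(n/\tau)^k.$$

Call $\mathbf M$ *robust* if it keeps full column rank after deletion of any $2D'$ rows. In that case, for $|x|\ge T$, more than $2D'$ coordinates of $\mathbf Mx$ exceed $\sqrt T$ in absolute value. Otherwise the other rows would contain a nonsingular square matrix. By Cramer's rule and Hadamard's inequality its inverse has entries at most $(2d)^{D'/2}$, and we would get $|x|\le C^N\sqrt T<T$.

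At least $D'$ of these large coordinates lie outside the rows used for the integration. So for robust $\mathbf M$,

$$J\le C^{D'}(C/T)^{D'}\le e^{-cn}.$$

Now apply Lemma A.8. For nonrobust $\mathbf M$ of full rank, use a union bound over the deleted rows. The expectation in (A.3) is at most

$$e^{-cn}+C^{D'}n^{2D'}e^{-(f_*-o(1))L}+C^{D'}\sum_{k\ge1}(n/\tau)^ke^{-k(f_*-o(1))L}\le e^{-(f_*-a-o(1))L}.$$

Since $a<f_*$, the right side of (A.3) tends to zero. □

### A.3 Sharpness

PROOF OF PROPOSITION 3. Fix $a'\in(f_*,a)$. Let $B_n$ consist of those $(\mathbf u,x)$ for which some set $S$ of at most $a'n/N$ indices satisfies

$$Q1_S\ne0,\qquad|1_S^TQx|\le n^2e^{-aL},$$

where $Q$ is computed from $\mathbf u$. A nonzero coordinate of $Q1_S$ has absolute value in $[1/n,1]$. Conditioning on all errors but one and summing over $S$ gives

$$P\{(\mathbf u,\mu+\varepsilon)\in B_n\}\le(eN/a')^{a'n/N}\,2\|g\|_\infty n^3e^{-aL}\to0.$$

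Now let $S$ index the observations in a nuisance bin containing a point at which $f_*$ is attained. On $\Omega_n$ and for large $n$, it has at most $a'n/N$ elements, and $Q1_S\ne0$ because $A$ is invertible. The vector $Q\hat Y$ is the least squares residual, so $1_S^TQ\hat Y=0$. This gives the required property. □

PROOF OF THEOREM 3. For the uniform design, $G=0$. Pass to a subsequence along which $N\ge c\sqrt n$ or $N\le Cn^{1/4}$. In the first case take all $m_\alpha=0$. In the second take $m_2(x)=x-1/2$ and all other components zero.

Consider an orthonormal basis of all additive step functions on $[0,1]^d$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its empirical Gram matrix is at least $I/2$, except with probability at most $dNe^{-cn/N}\to0$. On this event, $|Q\hat Y|^2/\sigma^2$ is conditionally chi-square with $n-N-D$ degrees of freedom and some noncentrality $\lambda$. By contrast, $|QY^*|^2/\sigma^2$ is $\chi^2_{n-N}$ when no bin of $U$ is empty.

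In the first case, $\lambda=0$ and $D\ge c\sqrt n$. In the second case, $b$ is orthogonal in $L^2$ to all additive step functions, so its empirical projection has squared length $O_p(1/N)$. Hence $\sigma^2\lambda=\{1+o_p(1)\}n/(12N^2)$, which is at least of order $\sqrt n$, while $D=o(\sqrt n)$.

In both cases the two statistics are conditionally asymptotically normal with variance $\{2+o_p(1)\}n$, and their centers differ by at least $c\sqrt n$ in a fixed direction. A match within $1/n$ would make their difference $O_p(1)$, which is a contradiction. □

### A.4 Technical lemmas

Assumptions (A1)–(A4) hold throughout. In Lemmas A.1–A.7, $\theta$, $e$ and $y$ are the actual variables (3.2).

**Lemma A.1** *If $\vartheta_n\to0$ slowly enough, then $P(\Omega_n)\to1$. With $\theta^\circ=\tilde Z^T\varepsilon/n$, one has $|\theta-\theta^\circ|=O_p(n^{-1/2})$. For every matrix $B$ with $D$ columns that is a function of $(\mathbf U,\varepsilon)$,*

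$$|B\theta|=\|B\|_F\,O_p(n^{-1/2}).\tag{A.4}$$

*In particular, $|\theta|^2=O_p(N/n)$, $|\bar Z\theta|=O_p(1)$ and $|Q\bar Z\theta|=O_p(1/N)$.*

PROOF. Chernoff's bound handles the bin counts. Given $\mathbf U$, the rows of $\tilde Z$ are independent and centered. By (A.1),

$$E\|\Pi\tilde Z\|_F^2\le CN^2,\qquad\|Q\bar Z\|_F\le C\sqrt n/N,\qquad E\|\tilde Z^T\tilde Z/n-I\|_F^2\le CN^2/n.$$

Thus $Z_0=QZ-\tilde Z=Q\bar Z-\Pi\tilde Z$ satisfies $\|Z_0\|_F=O_p(N)=o_p(\sqrt n)$, and $\|A/n-I\|_F=o_p(1)$. Also

$$\operatorname{tr}A\le\|\tilde Z\|_F^2+2\operatorname{tr}(\tilde Z^TQ\bar Z)+\|Q\bar Z\|_F^2=nD+O_p(\sqrt nN+n/N^2).$$

Hence $\log\det(A/n)\le\operatorname{tr}(A/n)-D\le o_p(1)$. This proves the first claim.

Next, $\|QZA^{-1}-\tilde Z/n\|_F=o_p(n^{-1/2})$. Conditioning on the design gives $|A^{-1}Z^TQ\varepsilon-\theta^\circ|=o_p(n^{-1/2})$.

For $\beta=b+b_1$, (A.2) gives $|E\tilde z\beta|\le CN^{-2}$. Therefore

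$$|Z^TQ\beta|\le|\tilde Z^T\beta|+\|Z_0\|_F|\beta|=O_p\big(n/N^2+\sqrt{n/N}+\sqrt n\big)=O_p(\sqrt n).$$

The term $A^{-1}\eta$ is negligible, so the second claim follows. Finally, $E(|B\theta^\circ|^2\mid\mathbf U,\varepsilon)\le C\|B\|_F^2|\varepsilon|^2/n^2$, which gives (A.4). □

**Lemma A.2** *One has $\|v\|_4=O_p(\sqrt{N/n})$, $\|v\|_\infty=o_p(n^{-1/8})$ and $n\int\tilde v^3f=o_p(1)$. Moreover,*

$$\sum_i\{(e_i-\varepsilon_i)^4+(y_i-\varepsilon_i)^4\}=O_p(n\kappa^4)=o_p(1).\tag{A.5}$$

PROOF. The fourth moment formula for i.i.d. sums gives $Ev_{\theta^\circ}(w)^4\le CN^2/n^2$. Also $\|v_{\theta-\theta^\circ}\|_\infty=O_p(\sqrt{N/n})$. This proves the first bound.

Each component $v_\alpha$ is an integral of $v$ over the other variables, so $\|v_\alpha\|_4\le\|v\|_4$. Hence $\|v\|_\infty\le CN^{1/4}\|v\|_4=o_p(n^{-1/8})$, and $\sum_iv(W_i)^4\le Cn\|v\|_4^4$ on $\Omega_n$. Now

$$e-\varepsilon=b-\tilde Z\theta,\qquad y-\varepsilon=Q(e-\varepsilon)-\Pi\varepsilon+Qb_1-Q\bar Z\theta.\tag{A.6}$$

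The map $\Pi$ contracts sums of fourth powers, $\|\bar v\|_\infty\le C\|v\|_4$, and $\sum_i(\Pi\varepsilon)_i^4=O_p(N^2/n)$. This proves (A.5).

For the cubic term, let $\Gamma(s,t,t')=E\tilde v_s\tilde v_t\tilde v_{t'}$. By Hölder's inequality, replacing $\theta$ by $\theta^\circ$ changes $n\Gamma(\theta,\theta,\theta)$ by $O_p(N/\sqrt n)$. With $x_i=\varepsilon_i\tilde z(\mathbf X_i)$,

$$n\Gamma(\theta^\circ,\theta^\circ,\theta^\circ)=n^{-2}\sum_{i,j,k}\Gamma(x_i,x_j,x_k).$$

The $x_i$ are centered with covariance $\sigma^2I$. We have $|\Gamma(s,t,t')|\le C\sqrt N|s||t||t'|$ and $\|\Gamma\|_F^2=E\{\tilde z(\mathbf X_1)^T\tilde z(\mathbf X_2)\}^3\le CN^2$. There are three kinds of terms.

- Terms with distinct indices sum to $O_p(n^{3/2}N)$, by their second moment.
- For terms with exactly two equal indices, the vector $\Gamma(x_i,x_i,\cdot)$ has length at most $CN^{3/2}\varepsilon_i^2$. Its mean $\sigma^2E|\tilde z|^2\tilde z$ has length at most $CN$. Separating the mean shows that these terms sum to $O_p(n^{3/2}N+nN^{3/2})$.
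- Terms with three equal indices sum to $O_p(nN^2)$.

All three sums are $o_p(n^2)$. □

Since $\max_i\Lambda_i=O_p(n^{1/8})$, Lemma A.2 implies $\max_i\Lambda_i(\|\tilde v\|_\infty+\|b\|_\infty)=o_p(1)$, and hence $\max_i\|\varphi_i\|_\infty=o_p(1)$. Below, inequalities are understood to hold with probability tending to one, and $\hat\kappa=\|v\|_4+1/N=O_p(\kappa)$.

**Lemma A.3** *Let $F(e,y)$ be a polynomial of degree at most three in $y,\ell'(e),\ell''(e),\ell'''(e)$, and let $\bar F=EF(\varepsilon,\varepsilon)$. Then*

$$\sum_iF(e_i,y_i)\gamma(U_i)=n\bar F\int\gamma f_1+O_p(\sqrt n),$$

*uniformly over all $\gamma$ with supremum norm and Lipschitz constant at most 1. If $F$ does not involve $y$, the same holds for each nonrandom sequence of functions $\gamma$ bounded by 1.*

PROOF. Expand $F$ to first order about $(\varepsilon_i,\varepsilon_i)$. Its derivatives of order at most two grow at most cubically. By (A.5) and the Cauchy–Schwarz inequality, the remainders sum to $o_p(\sqrt n)$, uniformly over $|\gamma|\le1$.

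What is left is linear in $\gamma$, and a Lipschitz $\gamma$ equals $\gamma(1)1_{[0,1]}-\int_0^1\gamma'(s)1_{[0,s]}\,ds$. So it suffices to treat $\gamma=1_{[0,s]}$. We bound each term by an $O_p(1)$ factor not depending on $s$, times a variable whose mean is $O(\sqrt n)$ uniformly in $s$.

The centered term of order zero has variance $O(n)$. The first order terms are $x^T(e-\varepsilon)$ and $x^T(y-\varepsilon)$, where $x_i=\phi(\varepsilon_i)\gamma(U_i)$ for some $\phi$ with $E\phi(\varepsilon)^2<\infty$. Use (A.6). For $x'=x$ or $x'=Qx$, conditioning on $(\mathbf U,\varepsilon)$ gives

$$E|b^Tx'|\le C(n/N^2+\sqrt n/N),\qquad E|\tilde Z^Tx'|\le C\sqrt{nN}.$$

The second quantity is multiplied by $|\theta|=O_p(\sqrt{N/n})$. So far only $|\gamma|\le1$ has been used, which proves the last assertion of the lemma.

For the other terms, write $x=\{E\phi(\varepsilon)\}\gamma+x^\circ$. Then

$$E|\gamma^T\Pi\varepsilon|\le C\sqrt n,\quad E|x^{\circ T}\Pi\varepsilon|\le CN,\quad E|x^{\circ T}Qb_1|\le C\sqrt n/N,\quad E|\gamma^TQb_1|\le Cn/N^2.$$

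The last bound holds because $Q\gamma$ is supported on one bin. Finally, $|x^TQ\bar Z\theta|\le|x||\bar Z\theta|$. □

**Lemma A.4** *One has $y^T\bar Z\theta=o_p(1)$ and $\sum_i\log M_i=-n|\theta|^2/(2\sigma^2)+o_p(1)$.*

PROOF. Since $y=Qy$, we can write $y^T\bar Z\theta=\varepsilon^TQ\bar Z\theta+(y-\varepsilon)^TQ\bar Z\theta$. By (A.4) and (A.5), this is $O_p(1/N+\sqrt n\kappa/N)=o_p(1)$.

Let $F_{jk}(e,y)$ be the coefficient of $s^jt^k$ in the Taylor expansion of $\exp(ys/\sigma^2)\,g(e+s-t)/g(e)$. Let $\gamma_{jk}(u)=\int\tilde v(u,w)^jb(w)^kf(w\mid u)\,dw$. We have $\gamma_{10}=0$ and $|\gamma_{01}|\le CN^{-2}$, so $|M_i-1|\le C\Lambda_i^2\hat\kappa^2$. Taylor's formula gives

$$\sum_i\log M_i=\sum_{1\le j+k\le3}\ \sum_iF_{jk}(e_i,y_i)\gamma_{jk}(U_i)+O_p(n\kappa^4).$$

Note that $\bar F_{0k}=(-1)^k\int g^{(k)}/k!=0$. By the last part of Lemma A.3, the $(0,1)$ term is $O_p(\sqrt n/N^2)$.

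For $j+k\ge2$, the supremum norm and Lipschitz constant of $\gamma_{jk}$ are $O_p(\kappa^2)$. By Lemma A.3, the $(j,k)$ term is $n\bar F_{jk}\int\tilde v^jb^kf+o_p(1)$. We evaluate these in turn.

- For $j=0$ the leading term vanishes.
- For $(1,1)$ and $(1,2)$, we have $|E\tilde zb^k|\le CN^{-2}$, so (A.4) gives $O_p(\sqrt n/N^2)$.
- For $(2,1)$, (A.2) gives $O(n|\theta|^2/N^2)=o_p(1)$.
- For $(3,0)$, Lemma A.2 gives $o_p(1)$.
- For $(2,0)$, we have $\int\tilde v^2f=|\theta|^2$ and $2\bar F_{20}=\int g''+2\sigma^{-2}E\varepsilon\ell'(\varepsilon)+\sigma^{-2}=-\sigma^{-2}$. □

**Lemma A.5** *Let $\Sigma_n=\sum_iy_i^2\operatorname{Cov}_{\nu_i}(z)$. The Frobenius norm and the trace of $\Sigma_n/(n\sigma^2)-I$ are $o_p(1)$. Hence $\det\Sigma_n=\{1+o_p(1)\}(n\sigma^2)^D$.*

PROOF. With $\omega_i=e^{\varphi_i}/M_i-1$,

$$\operatorname{Cov}_{\nu_i}(z)=E_i\tilde z\tilde z^T+E_i\omega_i\tilde z\tilde z^T-(E_i\omega_i\tilde z)(E_i\omega_i\tilde z)^T,\qquad E_i\omega_i^2\le C\Lambda_i^2\hat\kappa^2.$$

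We examine the contribution of each term to $\Sigma_n/n$.

For unit vectors $t$, the functions $u\mapsto E(\tilde v_t^2\mid U=u)$ are uniformly bounded and Lipschitz. By Lemma A.3, the first contribution is $\sigma^2I$ plus a matrix of operator norm $O_p(n^{-1/2})$, and so of nuclear norm $O_p(N/\sqrt n)$. By (A.1), the third contribution has nuclear norm $O_p(\kappa^2)$.

Applying (A.1) column by column gives $\|E_i\omega_i\tilde z\tilde z^T\|_F^2\le CNE_i\omega_i^2$. So the second contribution has Frobenius norm $O_p(\sqrt N\kappa)$.

In its trace, replace $\omega_i$ by $\{\ell'(e_i)+y_i/\sigma^2\}\tilde v-\ell'(e_i)b$, at a cost of $O_p(N\kappa^2)$. The part involving $b$ is $O_p(1/N)$ by (A.2). The rest is

$$n^{-1}\sum_iy_i^2\{\ell'(e_i)+y_i/\sigma^2\}(B\theta)_i,$$

where $B$ has rows $E_i|\tilde z|^2\tilde z^T$ of length at most $CN$. By (A.4), $|B\theta|=O_p(N)$, so this expression is $O_p(N/\sqrt n)$. □

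**Lemma A.6** *Let $\varrho(s)=\min(s^2,1)$. There is $c>0$ such that, for every sufficiently small $c_1>0$, with probability tending to one,*

$$\sum_i\{1-\cos(sy_i)\}\ge cn\varrho(s)\qquad\text{for all }|s|\le s_n=\exp(c_1n/N).$$

PROOF. By (A.5), $\sum y_i^2\ge n\sigma^2/2$ and $\sum y_i^4\le Cn$. Since $1-\cos x\ge x^2/2-x^4/24$, the claim holds for $|s|\le s_0$, where $s_0>0$ is a constant.

For $|s|>s_0$, condition on the design. Choose at least $n/3$ disjoint pairs $(i,j)$, each lying within one bin of $U$. For such a pair,

$$y_i-y_j=\varepsilon_i-\varepsilon_j-\{z(W_i)-z(W_j)\}^T\theta+\text{constant}.$$

For nonrandom $(s,\theta)$, the variables $1-\cos s(y_i-y_j)$ are independent, with means at least $1-\sup_{|s|\ge s_0}|\hat g(s)|^2>0$. By Hoeffding's inequality, their sum exceeds $cn$ except with probability $e^{-c'n}$.

When $\max_i|\varepsilon_i|\le\sqrt n$, their average is $s_n^2$-Lipschitz on $\{s_0\le|s|\le s_n,\ |\theta|\le1\}$. An $s_n^{-3}$-net of this set has at most $e^{Cc_1n}$ points. For small $c_1$, the bound therefore holds uniformly, and in particular at the actual $\theta$. To finish, use $1-\cos(x-x')\le2(1-\cos x)+2(1-\cos x')$. □

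**Lemma A.7** *If $c_1$ is small enough and $\tau=\tau_0=s_n^{-1/3}$, then*

$$\int\prod_i|\chi_i(t)|\,e^{-\tau_0^2|t|^2/2}dt\le\{1+o_p(1)\}\{2\pi/(n\sigma^2)\}^{D/2}.$$

PROOF. We have $|\chi_i|\le\exp\{-(1-|\chi_i|^2)/2\}$ and

$$1-|\chi_i(t)|^2=\iint\big[1-\cos y_i\{v_t(w)-v_t(w')\}\big]\,d\nu_i(w)\,d\nu_i(w').$$

The Lebesgue densities of all the $\nu_i$ lie between two positive constants. Let $v_{\alpha j}$ be the value of the $\alpha$th component of $v_t$ on bin $j$. Fix a small $\delta\in(0,1)$ and consider three regions.

*Region 1: $\max|v_{\alpha j}|\le\delta$.* Let $\Psi(x)=x^4$ for $|x|\le\delta$, continued by its tangent lines. Then $\Psi$ is convex and $\Psi(x)\le\min(x^4,4\delta^2x^2)$. In this region,

$$\prod_i|\chi_i(t)|\le\exp\Big\{-\tfrac12t^T\Sigma_nt+C\frac nN\sum_{\alpha,j}\Psi(v_{\alpha j})\Big\}.$$

If $t\sim N(0,\Sigma_n^{-1})$, then by Lemma A.5 the vector $(v_{\alpha j})$ is Gaussian with covariance at most $C(N/n)I$. By Jensen's inequality, increasing the covariance to $C(N/n)I$ increases the expectation of a convex function. So the integral over this region is at most

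$$(2\pi)^{D/2}(\det\Sigma_n)^{-1/2}\big[E\exp\{C\min(N\xi^4/n,\ \delta^2\xi^2)\}\big]^{dN},$$

where $\xi$ is standard normal and $C$ does not depend on $\delta$. Choose $\delta$ with $C\delta^2\le1/4$. Since $e^x\le1+xe^x$, the last factor is at most $(1+CN/n)^{dN}\to1$. Lemma A.5 now gives the asserted main term.

*Region 2: $\max|v_{\alpha j}|>\delta$ and $|t|\le\tau_0^{-2}$.* Here $|v_t(w)-v_t(w')|\le s_n$, so Lemma A.6 gives

$$\prod_i|\chi_i(t)|\le\exp\Big[-cn\iint\varrho\{v_t(w)-v_t(w')\}\,dw\,dw'\Big].$$

Under Lebesgue measure, $v_t(w)-v_t(w')$ is a sum over $\alpha$ of independent symmetric variables. Since $\varrho(x)\le2\varrho(x+x')+2\varrho(x-x')$, the double integral is at least $(4N^2)^{-1}\sum_{j,l}\varrho(v_{\alpha j}-v_{\alpha l})$ for each $\alpha$. Hence

$$\prod_i|\chi_i(t)|\le e^{-2c_2(n/N)\Upsilon},\qquad\Upsilon=\sum_\alpha\min_l\sum_j\varrho(v_{\alpha j}-v_{\alpha l}),$$

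with $c_2$ independent of $c_1$. Each component has mean zero, so $\Upsilon\ge\delta^2/4$.

For each choice of minimizing indices $(l_\alpha)$, use the $D$ differences $v_{\alpha j}-v_{\alpha l_\alpha}$, $j\ne l_\alpha$, as coordinates. The Jacobian is at most $(C/N)^{D/2}$. If $c_1\le c_2/2$, then

$$\int_{|s|\le s_n}e^{-c_2(n/N)\varrho(s)}ds\le C\sqrt{N/n}.$$

So this region contributes at most $e^{-c_2\delta^2n/(4N)}N^{d-1}(C/n)^{D/2}$. This is negligible relative to the main term, because $D=o(n/N)$.

*Region 3: $|t|>\tau_0^{-2}$.* The Gaussian factor alone gives the bound $\exp(-\tau_0^{-2}/4)(4\pi/\tau_0^2)^{D/2}$, which is also negligible. □

The last lemma is the source of the constant $f_*$ in Theorem 1(i).

**Lemma A.8** *Let $\mathbf M$ be as in Subsection A.2. Let $\mathbf M_I$ consist of its rows in a fixed set $I$ of at least $n-2D'$ indices. Uniformly in $I$, $\mathbf U$ and $k\ge1$,*

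$$P(\Omega_n\cap\Omega_n',\ \mathbf M_I\text{ has nullity }k\mid\mathbf U)\le\exp[-k\{f_*-o(1)\}L].$$

PROOF. The null space is determined by at most $D'$ rows, and each row has at most $N^{2d}$ possible values. So there are only $e^{o(L)}$ possible null spaces. Fix one, $\mathcal N$, of dimension $k$. Say that a row *passes* if it annihilates $\mathcal N$. It suffices to bound the probability that $\Omega_n\cap\Omega_n'$ occurs and all rows in $I$ pass.

Label the $m=2(d-1)$ coordinates of $(W,W')$ by $\beta=1,\dots,m$, and label $U$ by $0$. Let $\lambda_{\beta j}$ be the linear form on $\mathcal N$ that reads off the coefficient of bin $j$ of coordinate $\beta$. By convention $\lambda_{\beta1}=0$ for $\beta\ge1$. A row with bins $(j_0,\dots,j_m)$ passes exactly when $\sum_{\beta\ge0}\lambda_{\beta j_\beta}=0$.

On $\Omega_n$, every bin of $U$ occurs in $I$. We may therefore assume that the forms with $\beta\ge1$ span the dual of $\mathcal N$, since otherwise the event is empty.

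For $\beta\ge1$, let $\lambda_\beta^*$ be a most frequent value among $\lambda_{\beta1},\dots,\lambda_{\beta N}$. Call $(\beta,j)$ *exceptional* if $\lambda_{\beta j}\ne\lambda_\beta^*$, and let $s$ be the number of exceptional pairs. Because $\lambda_{\beta1}=0$, the differences $\lambda_{\beta j}-\lambda_\beta^*$ also span the dual. *Mark* $k$ exceptional pairs whose differences form a basis. Row $i$ passes exactly when

$$\sum_{\beta=1}^m(\lambda_{\beta j_\beta}-\lambda_\beta^*)=\mu_i,\tag{A.7}$$

where the form $\mu_i$ is determined by $U_i$. Given $\mathbf U$, the rows are independent, and each tuple $(j_1,\dots,j_m)$ has probability between $cN^{-m}$ and $CN^{-m}$.

*Case 1: $s\ge k\log^2N$.* Some coordinate $\beta$ has at least $s/m$ exceptional bins. Every level set of $j\mapsto\lambda_{\beta j}$ then misses at least $s/m$ bins. Conditioning on the other coordinates shows that each row passes with probability at most $1-cs/N$. So all rows pass with probability at most $\exp(-ckL\log N)$, which is enough.

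*Case 2: $s<k\log^2N$.* Let $h_i$ be the number of marked pairs in row $i$, and let $R=N/\log^2N$. We claim that

$$E\big(1\{\text{row }i\text{ passes}\}R^{h_i}\mid\mathbf U\big)\le1+\frac{Cs}{N\log^2N}\le1+\frac{Ck}N.\tag{A.8}$$

Fix the nonempty set $S$ of coordinates at which the row is marked, and fix the bins of the other coordinates. By linear independence, (A.7) allows at most one choice of the marked bins. Hence the contribution of $h_i\ge1$ to (A.8) is at most $C\sum_S(R/N)^{|S|}\le C/\log^2N$.

Suppose $\mu_i=0$. The marked differences have a nonzero sum, so one of the other coordinates must be exceptional. This improves the preceding bound by a factor $s/N$. The contribution of $h_i=0$ is at most 1, and (A.8) follows.

Suppose $\mu_i\ne0$. A passing row must contain an exceptional pair, so the contribution of $h_i=0$ is at most $\min(1,Cs/N)$. If $Cs/N\le1/2$, the total is at most 1 for large $N$. Otherwise $1/\log^2N\le2Cs/(N\log^2N)$. So (A.8) holds here too.

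On $\Omega_n\cap\Omega_n'$, each marked bin contains at least $(1-\vartheta_n)f_*n/N-2D'$ indices of $I$. Therefore $\sum_{i\in I}h_i\ge k\{f_*-o(1)\}n/N$. By (A.8) and Markov's inequality, the probability in question is at most

$$e^{Ckn/N}R^{-k\{f_*-o(1)\}n/N}=\exp[-k\{f_*-o(1)\}L].\qquad\square$$
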